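# Reducing the barrier parameter in Geometric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far one can reduce the parameter $3N$ of Nesterov's barrier for a strictly feasible system of posynomial constraints with $N$ monomials whose exponent vectors span $R^n$. We begin with lower bounds, for systems in which all monomials decrease along a common direction. Every self-concordant barrier for such a system has parameter at least $n$. If, in addition, the exponent vectors within each constraint are linearly independent, then every sum of barriers for the separate constraints has parameter at least $N$. Our main result is a barrier which treats the constraints jointly and needs neither of these two assumptions. Its parameter is $O(n\ln^2(2N))$ for any number of constraints, and the same bound holds for the conic hull. Its value can be found by a linearly convergent matrix iteration whose rate depends only on $\ln N$.

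**Keywords:** geometric programming, self-concordant barriers, interior-point methods, lower bounds, Lewis weights.

## 1 Introduction

**Motivation.** In logarithmic variables, the feasible set of a Geometric Programming problem is

$$Q=\{x\in R^n:\ p_j(x)\le 1,\ j=1,\dots,m\},\qquad p_j(x)=\sum_{k\in I_j}e^{y_k(x)},\quad y_k(x)=\langle a_k,x\rangle+b_k, \tag{1.1}$$

where the nonempty sets $I_1,\dots,I_m$ partition $\{1,\dots,N\}$. In Section 6 of [11], Nesterov assigns an auxiliary variable and a three-dimensional cone to every monomial, and obtains a conic barrier with parameter $3N$. The later complexity studies [3], [6] also use barriers with parameter proportional to $N$. Hence their iteration bounds grow as $\sqrt N$, even when $n$ is much smaller than $N$.

A better barrier certainly exists, since the universal barrier has parameter $n$ [12], [9]. However, this barrier and the entropic barrier [2] are defined by $n$-dimensional integrals. Cheaper substitutes are known for some classes of sets. The first was Vaidya's volumetric barrier for polyhedra [15], later extended to quadratic constraints [1]. For $N$ linear inequalities, Lee and Sidford [8] reached the parameter $O(n\ln^5N)$ by means of Lewis weights. Recently, Song and Zhang [14] reduced the power of the logarithm to two and extended the construction to linear matrix inequalities.

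These results do not cover (1.1). In the original variables the constraints are not of the above types, and after lifting the dimension becomes $n+N$. Moreover, there are now two large quantities to remove: the number of terms in a constraint and the number of constraints.

We show first that, as long as the constraints are treated separately, the value $3N$ cannot in general be reduced below $N$. We then construct a joint barrier with parameter $O(n\ln^2(2N))$, the same bound as in [14] for linear inequalities. To our knowledge, it is the first barrier for (1.1) that has a parameter nearly linear in $n$ and does not involve multidimensional integration.

As in [8], the barrier is the optimal value of a penalized inscribed-ellipsoid problem. From [14] we take the scheme of the analysis, namely differentiation along exponential curves of matrices tangent to the curve of minimizers. Two elements are specific to posynomials. First, the auxiliary variables of [11] are optimized together with the ellipsoid, which stays $n$-dimensional. Second, each constraint is represented by the Hessian of $-\sqrt{1-p_j}$. Up to a constant, this function is an infinite posynomial, and this supplies the convexity we need.

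**Contents.** Section 2 contains the lower bounds. In Section 3 we define the barrier and state the main theorem, which is proved in Sections 4 and 5. In Section 6 we show how to compute the barrier. In Section 7 we return to the conic form of Geometric Programming.

**Notation and generalities.** Throughout the paper we make the following assumption.

*Assumption A. The vectors $a_k$ are nonzero and span $R^n$, and at some point all inequalities in (1.1) are strict.*

Only strict feasibility is a real restriction. Constant monomials can be moved to the right-hand side, and $R^n$ can be replaced by the span of the $a_k$. Put $\delta_j=1-p_j$. Then $m,n\le N$, and $\operatorname{int}Q=\{x:\delta_j(x)>0\ \forall j\}$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$. The letter $C$ denotes positive absolute constants, which may change from line to line.

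A convex function $F\in C^3(\operatorname{int}Q)$ is a *$\nu$-self-concordant barrier* for a closed convex set $Q$ if it tends to $+\infty$ at the boundary and

$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad \langle F'(x),h\rangle^2\le\nu\|h\|_x^2,\qquad \|h\|_x^2\stackrel{\rm def}{=}\langle F''(x)h,h\rangle .$$

The second inequality means that $e^{-F/\nu}$ is concave. We need two standard facts (see Chapter 4 of [10] and inequality (1.2) of [11]):

$$x-h\notin Q\ \Rightarrow\ \|h\|_x\ge1,\qquad\quad h\text{ is a recession direction of }Q\ \Rightarrow\ \|h\|_x\le-\langle F'(x),h\rangle. \tag{1.2}$$

## 2 Lower bounds

In this section we assume that there is a direction $\bar h$ with

$$\langle a_k,\bar h\rangle<0,\qquad k=1,\dots,N. \tag{2.1}$$

This always holds for the epigraph of a maximum of logarithms of posynomials, since we can take the vertical direction.

Split the constraints into groups $J$. Let $Q_J$ be the set defined by the constraints of group $J$, and let $n_J$ be the rank of the exponent vectors appearing in them.

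**Theorem 1** *Let Assumption A and (2.1) hold, and let $F_J$ be an arbitrary self-concordant barrier for $Q_J$. Then every parameter $\nu$ of the barrier $F=\sum_JF_J$ satisfies $\nu\ge\sum_Jn_J$.*

**Proof:**
Fix $x_0\in\operatorname{int}Q$, a number $\theta>1$ and a group $J$. Let $K$ be the cone given by the inequalities $\langle a_k,h\rangle\le0$ for the monomials of this group. It consists of recession directions of $Q_J$, and $\bar h\in\operatorname{int}K$. Its smallest face has dimension $n-n_J$. Hence it has a strictly increasing chain of faces $K_0\subset\dots\subset K_{n_J}=K$.

Choose $u_i\in K_i\setminus K_{i-1}$. Some exponent vector $a^{(i)}$ of the group vanishes on $K_{i-1}$ and has $\langle a^{(i)},u_i\rangle<0$. After multiplying the $u_i$ by rapidly decreasing positive factors, their sum $u$ satisfies

$$\langle a^{(i)},u-\theta u_i\rangle=(\theta-1)|\langle a^{(i)},u_i\rangle|+\sum_{l>i}\langle a^{(i)},u_l\rangle>0,\qquad i=1,\dots,n_J.$$

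Therefore $x_0+\alpha u-\theta\alpha u_i\notin Q_J$ for all large $\alpha$. By (1.2), for such $\alpha$,

$$\tfrac{d}{d\alpha}F_J(x_0+\alpha u)=\sum_i\langle F_J'(x_0+\alpha u),u_i\rangle\le-\frac{n_J}{\theta\alpha}.$$

For small $\varepsilon>0$ we have $\bar h-\varepsilon u\in K$. Since $F_J$ does not increase along $K$, we get

$$F_J(x_0+\alpha\bar h)\le F_J(x_0+\alpha\varepsilon u)\le-\tfrac{n_J}{\theta}\ln\alpha+O(1),\qquad\alpha\to\infty.$$

On the other hand, the concave function $e^{-F/\nu}$ grows at most linearly, so $F(x_0+\alpha\bar h)\ge-\nu\ln\alpha-O(1)$. It remains to sum over $J$ and let $\theta\to1$. $\Box$

The use of recession directions goes back to the lower bound in Section 4.3.1 of [10]. Passing to the growth rate along a ray makes this bound additive over the groups.

With a single group, Theorem 1 gives $\nu\ge n$ for every barrier. With one constraint per group, it gives $\nu\ge N$ whenever the exponent vectors within each posynomial are linearly independent.

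The latter bound persists if each constraint is modelled with its own auxiliary variables, ranging over bounded fibres, as in [11]. Indeed, minimization over such variables preserves self-concordance and does not increase the parameter ([12], Section 5.1). Thus, on these instances, separate treatment of the constraints can improve $3N$ by a factor of at most three.

## 3 Joint barrier for posynomial constraints

For $x\in\operatorname{int}Q$ and $k\in I_j$ put $\pi_k=e^{y_k}/\delta_j$, and define

$$v_j=\sum_{k\in I_j}\pi_ka_k,\qquad G_j(x)\stackrel{\rm def}{=}-4\nabla^2\sqrt{\delta_j(x)}=\sqrt{\delta_j}\,\Big(v_jv_j^T+2\sum_{k\in I_j}\pi_ka_ka_k^T\Big). \tag{3.1}$$

We use auxiliary variables $t\in R^N$, ranging over the open convex set $T(x)$ given by

$$d_k\stackrel{\rm def}{=}\ln t_k-y_k(x)>0,\qquad s_j\stackrel{\rm def}{=}1-\sum_{k\in I_j}t_k>0. \tag{3.2}$$

To every monomial and every constraint we attach a nonzero positive semidefinite matrix:

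$$A_k=\frac{a_ka_k^T}{d_k(1+d_k)},\qquad \bar A_j=\frac{G_j(x)}{\sqrt{s_j}}. \tag{3.3}$$

A bar marks quantities attached to constraints. The index $i$ runs over both families, so it takes at most $2N$ values. Let $q=\log_2(4N)\ge2$, and define

$$\Psi(x,t,M)=-\ln\det M+\frac1q\sum_i\langle M,A_i\rangle^q,\qquad \psi(x)=\min_{t\in T(x),\ M\succ0}\Psi(x,t,M). \tag{3.4}$$

**Theorem 2** *There are absolute constants $C_0$ and $C_1$ such that, under Assumption A, the function $F=C_0q^2\psi$ is a self-concordant barrier for $Q$ with parameter $C_1\,n\log_2^2(4N)$.*

We begin with the properties of the inner problem. A linear change of variables in $R^n$ changes $\psi$ only by a constant. So, when working at a given triple $(x,t,M)$, we choose coordinates in which $M=I$. Denote

$$\tau_i=\langle M,A_i\rangle,\qquad w_i=\tau_i^q,\qquad r_k=\|a_k\|,\qquad \beta_k=\frac1{d_k}+\frac1{1+d_k}\in\Big[\frac1{d_k},\frac2{d_k}\Big],$$

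$$\Delta_k=t_k-e^{y_k}=t_k(1-e^{-d_k}),\qquad \omega_j=\frac{\delta_j}{s_j},\qquad g_j=\|v_j\|^2+2\sum_{k\in I_j}\pi_kr_k^2 .$$

Directly from the definitions,

$$\delta_j=s_j+\sum_{k\in I_j}\Delta_k,\qquad \omega_j\ge1,\qquad \pi_k=\frac{\Delta_k}{\delta_j}\cdot\frac1{e^{d_k}-1},\qquad \bar\tau_j=g_j\,\omega_j^{1/2}. \tag{3.5}$$

**Lemma 1** *The minimum in (3.4) is attained. At any minimizer, for all $j$ and $k\in I_j$,*

$$\sum_iw_i\frac{A_i}{\tau_i}=I,\qquad \sum_iw_i=n,\qquad \frac{w_k\beta_k}{t_k}=\frac{\bar w_j}{2s_j}\stackrel{\rm def}{=}\lambda_j, \tag{3.6}$$

$$\|v_j\|^2\le g_j\le2,\qquad \bar w_j\omega_j=2\lambda_j\delta_j,\qquad \sum_j\bar w_j\omega_j\le4n, \tag{3.7}$$

$$r_k^2\le d_k(1+d_k)\cdot\min\{1,\ g_j\omega_j(1+d_k)\}. \tag{3.8}$$

**Proof:**
Since $t_k<1$, we have $d_k<|y_k|$. As the $a_k$ span $R^n$, it follows that $\sum_k\tau_k\ge c(x)\operatorname{tr}M$ with some $c(x)>0$. Hence, on a level set of $\Psi(x,\cdot,\cdot)$, the matrix $M$ stays in a compact set of positive definite matrices. Then all $\tau_i$ are bounded, so $d_k$ and $s_j$ stay away from zero. Thus the minimum is attained.

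The first and third relations in (3.6) are the optimality conditions in $M$ and $t$. The second is the trace of the first.

Next, $g_j\le\bar\tau_j\le n^{1/q}\le2$. The identity in (3.7) is the definition of $\lambda_j$. Also $\lambda_js_j=\frac12\bar w_j$ and

$$\lambda_j\Delta_k=w_k\beta_k(1-e^{-d_k})\le2w_k. \tag{3.9}$$

Summation gives $\sum_j\lambda_j\delta_j\le2n$, which completes (3.7).

Finally, $r_k^2=\tau_kd_k(1+d_k)$. The matrix $A_k/\tau_k$ is a projector, so (3.6) gives $w_k\le1$, that is, $\tau_k\le1$. Since $d\le(1+d)(1-e^{-d})$, we also have

$$w_k\le\lambda_jt_kd_k\le\lambda_j\Delta_k(1+d_k)\le\bar w_j\omega_j(1+d_k).$$

Taking the $q$-th root, we get $\tau_k\le\bar\tau_j\omega_j^{1/2}(1+d_k)=g_j\omega_j(1+d_k)$. $\Box$

## 4 Second derivative

Fix $x\in\operatorname{int}Q$ and a minimizer $(t,I)$. For a direction $(h,\eta,S)$ with symmetric $S$, consider the curve

$$x(\alpha)=x+\alpha h,\qquad t_k(\alpha)=t_k(1+\alpha\eta_k),\qquad M(\alpha)=e^{\alpha S}. \tag{4.1}$$

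Put $R=\|h\|+\|S\|$ and $\ell_i=\ln\tau_i$. For quantities varying along this curve, primes denote derivatives at $\alpha=0$. The derivatives of $\Psi$ along (4.1) are

$$\begin{aligned}D_1&=-\operatorname{tr}S+\sum_iw_i\ell_i',\qquad D_2=\sum_iw_i\big[q(\ell_i')^2+\ell_i''\big],\\ D_3&=\sum_iw_i\big[q^2(\ell_i')^3+3q\ell_i'\ell_i''+\ell_i'''\big].\end{aligned} \tag{4.2}$$

**1. Monomials.** Let $\varphi(d)=-\ln d-\ln(1+d)$ and $\rho_k=\ln\langle e^{\alpha S}a_k,a_k\rangle$. Then $\ell_k=\rho_k+\varphi(d_k)$.

Let $z_l$ be the eigenvalues of $S$, with orthonormal eigenvectors $f_l$. Up to a constant, $\rho_k$ is the cumulant generating function of a random variable equal to $z_l$ with probability $\langle a_k,f_l\rangle^2/r_k^2$. Therefore

$$|\rho_k'|\le R,\qquad \rho_k''\ge0,\qquad \rho_k''+(\rho_k')^2=\|Sa_k\|^2/r_k^2,\qquad |\rho_k'''|\le2R\rho_k''. \tag{4.3}$$

Further, $\varphi'(d_k)=-\beta_k$, and the value $\varphi_k''\stackrel{\rm def}{=}\varphi''(d_k)=d_k^{-2}+(1+d_k)^{-2}$ satisfies

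$$\max\{d_k^{-2},\tfrac12\beta_k^2\}\le\varphi_k''\le\beta_k/d_k\le\beta_k^2,\qquad |\varphi'''(d_k)|\le2\beta_k\varphi_k''. \tag{4.4}$$

Denote

$$h_k=\langle a_k,h\rangle,\qquad \xi_k=d_k'=\eta_k-h_k,\qquad \sigma_k=\varphi_k''\xi_k^2+\beta_k\eta_k^2.$$

Since $d_k''=-\eta_k^2$ and $d_k'''=2\eta_k^3$, we obtain

$$\ell_k'=\rho_k'-\beta_k\xi_k,\qquad \ell_k''=\rho_k''+\sigma_k,\qquad |\ell_k'''|\le2R\rho_k''+(3\beta_k|\xi_k|+2|\eta_k|)\,\sigma_k. \tag{4.5}$$

By (4.4) and the Cauchy–Schwarz inequality,

$$(\beta_k\xi_k)^2\le2\sigma_k,\qquad h_k^2\le\Big(\frac1{\varphi_k''}+\frac1{\beta_k}\Big)\sigma_k\le d_k(1+d_k)\,\sigma_k. \tag{4.6}$$

**2. Constraints.** Here $\bar\ell_j=\kappa_j-\frac12\ln s_j$, where $\kappa_j=\ln\langle e^{\alpha S},G_j(x+\alpha h)\rangle$. With $\zeta_j=s_j'/s_j$, we have

$$\bar\ell_j'=\kappa_j'-\tfrac12\zeta_j,\qquad \bar\ell_j''=\kappa_j''+\tfrac12\zeta_j^2,\qquad \bar\ell_j'''=\kappa_j'''-\zeta_j^3. \tag{4.7}$$

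The Taylor series of $1-\sqrt{1-p}$ has nonnegative coefficients and converges for $0\le p<1$. Substitute $p=p_j$ and expand the powers. We get a countable set of vectors $u$ and weights $c_u>0$ such that

$$4-4\sqrt{\delta_j(x+z)}=\sum_uc_ue^{\langle u,z\rangle},\qquad G_j(x+z)=\sum_uc_ue^{\langle u,z\rangle}uu^T,$$

whenever $\delta_j(x+z)>0$. Termwise differentiation is allowed because this Laplace transform converges on an open set.

Give the pair $(u,l)$ a probability proportional to $c_u\langle u,f_l\rangle^2$, and denote the expectation by $\mathbf E_j$. Consider the random variables

$$X=\langle u,h\rangle,\qquad Z=z_l,\qquad Y=X+Z.$$

Up to a constant, $\kappa_j=\ln\mathbf E_je^{\alpha Y}$. Hence

$$\kappa_j'=\mathbf E_jY,\qquad \kappa_j''=\mathbf E_jY^2-(\kappa_j')^2\ge0,\qquad |\kappa_j'''|\le8\,\mathbf E_j|Y|^3,\qquad \mathbf E_jZ^2=\langle\bar A_j,S^2\rangle/\bar\tau_j. \tag{4.8}$$

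Moreover, $\mathbf E_je^{\alpha X}=\operatorname{tr}G_j(x+\alpha h)/\operatorname{tr}G_j(x)$. By (3.1), this reads

$$g_j\,\mathbf E_je^{\alpha X}=2e^{\chi/2}\sum_{k\in I_j}\pi_kr_k^2e^{\alpha h_k}+e^{3\chi/2}\|U\|^2, \tag{4.9}$$

where $\chi(\alpha)=\ln\delta_j(x)-\ln\delta_j(x+\alpha h)$ and $U(\alpha)=\sum_{k\in I_j}\pi_ke^{\alpha h_k}a_k$.

The functions $\rho_k$, $\varphi(d_k)$, $\kappa_j$ and $-\ln s_j$ are all convex in $\alpha$. Thus $\Psi$ is convex along every curve of the form (4.1), whatever its starting point. Denote

$$\gamma_j=\langle v_j,h\rangle,\qquad \mathcal D_j=\tfrac12\bar w_j\zeta_j^2+\sum_{k\in I_j}w_k\sigma_k .$$

Then $\sum_j\mathcal D_j\le D_2$.

**Lemma 2** *For every direction $(h,\eta,S)$ we have*

$$\lambda_j\delta_j\gamma_j^2\le3\mathcal D_j,\qquad \bar w_j\mathbf E_jX^2\le C\mathcal D_j, \tag{4.10}$$

$$\sum_j\bar w_j\mathbf E_jY^2\le D_2,\qquad R^2\le CD_2. \tag{4.11}$$

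**Proof:**
When we work with one constraint, we omit the index $j$ and sum over $k\in I_j$.

Note that $\gamma=-\delta'/\delta$. By (3.5) and the Cauchy–Schwarz inequality,

$$\delta\gamma^2\le s\zeta^2+\sum_k\Delta_k\Big(\frac{\Delta_k'}{\Delta_k}\Big)^2,\qquad \Big(\frac{\Delta_k'}{\Delta_k}\Big)^2=\Big(\eta_k+\frac{\xi_k}{e^{d_k}-1}\Big)^2\overset{(4.4)}{\le}\Big(\frac1{\beta_k}+1\Big)\sigma_k.$$

By (3.9), $\lambda\Delta_k(\beta_k^{-1}+1)\le3w_k$. Since $\lambda s=\frac12\bar w$, the first inequality in (4.10) follows.

Next, $\lambda\delta\pi_k=w_k\beta_ke^{-d_k}$. Therefore

$$\lambda\delta\sum_k\pi_k(1+d_k)^3h_k^2\overset{(4.6)}{\le}\sum_kw_k\sigma_k(1+2d_k)(1+d_k)^3e^{-d_k}\le C\mathcal D. \tag{4.12}$$

Put $P_0=\sum_k\pi_kh_k^2$ and $P_2=\sum_k\pi_kr_k^2h_k^2$. In (4.9) we have

$$\chi'=\gamma,\qquad \chi''=\gamma^2+P_0,\qquad \|U(0)\|^2\le g,\qquad \|U'\|^2\le gP_0,\qquad \|U''\|^2\le P_0P_2.$$

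Differentiating (4.9) twice, we get

$$\mathbf EX^2\le C\Big(\gamma^2+P_0+\frac{P_2}g\Big)\overset{(3.8)}{\le}C\omega\Big(\gamma^2+\sum_k\pi_k(1+d_k)^3h_k^2\Big).$$

Multiply this by $\bar w$ and use $\bar w\omega=2\lambda\delta$. The bound on $\gamma$ and (4.12) give the second inequality in (4.10).

By (4.7) and $q\ge2$,

$$\mathbf EY^2=\kappa''+(\bar\ell'+\tfrac12\zeta)^2\le q(\bar\ell')^2+\bar\ell''.$$

This proves the first inequality in (4.11). Multiplying (3.6) by $S^2$ and taking the trace, we obtain

$$\begin{aligned}\|S\|^2&=\sum_{k=1}^Nw_k\big[\rho_k''+(\rho_k')^2\big]+\sum_j\bar w_j\mathbf E_jZ^2\\ &\le\sum_{k=1}^Nw_k\big[\rho_k''+2(\ell_k')^2+4\sigma_k\big]+2\sum_j\bar w_j\mathbf E_j(X^2+Y^2)\ \le\ CD_2.\end{aligned}$$

Finally, $\|h\|^2=\sum_iw_i\langle A_ih,h\rangle/\tau_i$. The terms with $\tau_i<\frac12$ contribute at most $2N\cdot2^{-q}\|h\|^2=\frac12\|h\|^2$. Hence

$$\|h\|^2\le4\sum_iw_i\langle A_ih,h\rangle.$$

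For a monomial, $\langle A_kh,h\rangle\le\sigma_k$ by (4.6). For a constraint,

$$\bar w\langle\bar Ah,h\rangle=\bar w\,\omega^{1/2}(\gamma^2+2P_0)\le2\lambda\delta(\gamma^2+2P_0)\le C\mathcal D.$$

Thus $\|h\|^2\le CD_2$. $\Box$

If $D_2=0$, then $h=0$ and $S=0$ by (4.11), and $\eta=0$ because all $\sigma_k$ vanish. So every minimizer in (3.4) is nondegenerate. Any two feasible pairs $(t,M)$ are joined by a curve (4.1) with $h=0$, along which $\Psi$ is convex. Hence the minimizer is unique, and there are no other stationary points. By the implicit function theorem, the minimizer and $\psi$ are smooth in $x$.

Call $(h,\eta,S)$ *tangent* if the curve (4.1) is tangent to the curve of minimizers over $x+\alpha h$. These two curves then differ by $O(\alpha^2)$. By stationarity, the values of $\Psi$ on them differ by $O(\alpha^4)$. Thus, for a tangent direction,

$$D\psi(x)[h]=D_1,\qquad D^2\psi(x)[h,h]=D_2,\qquad D^3\psi(x)[h,h,h]=D_3. \tag{4.13}$$

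## 5 Third derivative

The variable $Y$ is unbounded, so we first estimate its tails.

**Lemma 3** *For every direction $(h,\eta,S)$ we have*

$$|\kappa_j'|\le C\omega_jR,\qquad \sum_j\bar w_j\mathbf E_j|Y|^3\le CqRD_2. \tag{5.1}$$

**Proof:**
We may assume $R>0$. Fix a constraint and put $P=\sum_k\pi_kr_k^2e^{r_k/2}$. By (3.8), $r_k\le1+d_k$. The function $d(1+d)^2e^{(1+d)/2}/(e^d-1)$ is bounded for $d>0$, and $\sum_k\Delta_k\le\delta$. Hence (3.5) and (3.8) give

$$P\le C\min\{1,g\omega\}.$$

Let $|\alpha|=c/R$, where $0<c\le\frac12$. Then $|\alpha h_k|\le cr_k$. Using $e^z-1-z\le z^2e^{|z|}$ and $\|v\|\le\sqrt2$, we get

$$\frac{\delta(x+\alpha h)}{\delta(x)}=1-\sum_k\pi_k(e^{\alpha h_k}-1)\ge1-\sqrt2\,c-c^2P.$$

Fix the absolute constant $c$ so that the right-hand side is at least $\frac12$. Then (4.9) applies, with $e^\chi\le2$.

Since $|e^z-1|\le|z|e^{|z|}$, we have $\|U(\alpha)\|\le\|v\|+P$. So $\|U(\alpha)\|^2\le2g+2P^2\le Cg\omega$. Now (4.9) gives $\mathbf Ee^{\alpha X}\le C\omega$ for both signs of $\alpha$. As $|Z|\le R$, we conclude that

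$$\mathbf E_je^{c|Y|/R}\le C\omega_j.$$

This implies the first inequality in (5.1). For the second, separate the cases $|Y|\le2qR/c$ and $|Y|>2qR/c$:

$$|Y|^3\le\frac{2qR}{c}\,Y^2+CR^3e^{-q}e^{c|Y|/R}.$$

By (4.11) and (3.7), the sum in (5.1) is at most $CqRD_2+CR^3ne^{-q}$. It remains to note that $ne^{-q}\le1$ and $R^2\le CD_2$. $\Box$

Next we bound the velocity of the minimizer.

**Lemma 4** *For a tangent direction we have*

$$|\ell_k'|+\beta_k|\xi_k|\le CR,\qquad |\eta_k|\le CqR,\qquad q|\bar\ell_j'|+|\zeta_j|\le C(qR+|\kappa_j'|). \tag{5.2}$$

**Proof:**
Fix a constraint, and let $\mu$ be the derivative of $\ln\lambda$ along the curve of minimizers. Differentiating the last relation in (3.6), we get

$$\mu=q\ell_k'-\frac{\varphi_k''}{\beta_k}\xi_k-\eta_k=q\bar\ell'-\zeta. \tag{5.3}$$

Put $\theta_k=1+q\beta_k+\varphi_k''/\beta_k$ and $\bar\theta=1+\frac q2\le q$. By (4.4),

$$1+q\beta_k\le\theta_k\le1+3q/d_k.$$

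In view of (4.5) and (4.7), equations (5.3) become

$$\theta_k\xi_k=q\rho_k'-h_k-\mu,\qquad \bar\theta\zeta=q\kappa'-\mu. \tag{5.4}$$

Substitute them into the identity $s\zeta+\sum_kt_k(\xi_k+h_k)=0$, and use $\delta\gamma=\sum_kt_ke^{-d_k}h_k$. With $\Gamma=s/\bar\theta+\sum_kt_k/\theta_k$, we obtain

$$\Gamma\mu=\frac{qs}{\bar\theta}\kappa'+\delta\gamma+\sum_k\frac{t_k}{\theta_k}\Big(q\rho_k'+\big[\theta_k(1-e^{-d_k})-1\big]h_k\Big). \tag{5.5}$$

Since $\theta_k(1-e^{-d_k})\le4q$, we have $t_k/\theta_k\ge\Delta_k/(4q)$, and so $\delta\le4q\Gamma$. By (5.1) and (3.7), the first two terms in (5.5) are bounded in absolute value by $C\delta R\le CqR\,\Gamma$.

For the last sum, note that

$$\big|\theta_k(1-e^{-d_k})-1\big|=\big|(\theta_k-1)(1-e^{-d_k})-e^{-d_k}\big|\le3q\min\{1,d_k^{-1}\},$$

$$\min\{1,d_k^{-1}\}\,|h_k|\overset{(3.8)}{\le}\sqrt2\,R. \tag{5.6}$$

Together with $|\rho_k'|\le R$, this bounds the sum by $CqR\,\Gamma$. Hence $|\mu|\le CqR$.

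We have $\beta_k/\theta_k\le\min\{1/q,2/d_k\}$. Therefore (5.4) and (5.6) give $\beta_k|\xi_k|\le CR$, and then $|\ell_k'|\le CR$ by (4.5). Also, (5.4) gives $|\zeta|\le2|\kappa'|+CR$. The bounds on $\eta_k$ and $\bar\ell'$ now follow from (5.3). $\Box$

**Proof of Theorem 2:**
Take a tangent direction, and consider the brackets in the expression (4.2) for $D_3$.

For a monomial, by (4.5) and (5.2), the bracket is bounded in absolute value by $CqR\,[q(\ell_k')^2+\ell_k'']$.

For a constraint, we claim the bound

$$CqR\,\big[q(\bar\ell_j')^2+\bar\ell_j''\big]+C\,\mathbf E_j|Y|^3.$$

If $|\kappa_j'|\le qR$, then $|\bar\ell_j'|\le CR$ and $|\zeta_j|\le CqR$, and the claim follows from (4.7) and (4.8). Otherwise, put $\Lambda=(\mathbf E_j|Y|^3)^{1/3}$. Then $q|\bar\ell_j'|+|\zeta_j|\le C|\kappa_j'|\le C\Lambda$ and $\kappa_j''\le\Lambda^2$, so the whole bracket is bounded by $C\Lambda^3$.

Summing with the weights $w_i$, and using (5.1) and (4.11), we get

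$$|D_3|\le CqRD_2\le CqD_2^{3/2}.$$

Since $\sum_iw_i=n$, we also have

$$|D_1|\le\sqrt n\,\|S\|+\Big(n\sum_iw_i(\ell_i')^2\Big)^{1/2}\le C\sqrt{nD_2}.$$

In view of (4.13), for a large enough absolute constant $C_0$ the function $C_0q^2\psi$ satisfies both defining inequalities of a barrier, with $\nu=C_1nq^2$.

It remains to check the behaviour at the boundary, for which we return to fixed coordinates. Let $x\to\bar x\in\partial Q$, so that $p_j(\bar x)=1$ for some $j$. By strict feasibility and convexity, $p_j'(\bar x)\ne0$. Hence $\|v_j\|\to\infty$, while $\langle Mv_j,v_j\rangle\le2$ by (3.7). The optimal matrices $M$ stay bounded, since $\langle Ma_k,a_k\rangle\le|y_k|(1+|y_k|)$. Therefore $\det M\to0$, and $\psi(x)=-\ln\det M+n/q\to\infty$. $\Box$

## 6 Computation of the barrier

Fix $x\in\operatorname{int}Q$, and denote $\Phi(M)=\min_t\Psi(x,t,M)$. This minimization splits over the constraints and reduces to monotone scalar equations. Indeed, for given $\lambda_j>0$, the last relation in (3.6) determines $d_k$ and $s_j$ from

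$$\frac{\langle Ma_k,a_k\rangle^q\,\beta_ke^{-d_k}}{[d_k(1+d_k)]^q}=\lambda_je^{y_k},\qquad s_j=\Big(\frac{\langle M,G_j\rangle^q}{2\lambda_j}\Big)^{2/(q+2)}. \tag{6.1}$$

The left-hand side of the first equation decreases in $d_k$ from $\infty$ to $0$. The value $\lambda_j$ is then found from

$$s_j+\sum_{k\in I_j}e^{y_k+d_k}=1, \tag{6.2}$$

whose left-hand side decreases in $\lambda_j$ from $\infty$ to $p_j(x)<1$.

Given $M=LL^T$, compute this optimal $t$ and put

$$W=\sum_i\tau_i^{q-1}L^TA_iL,\qquad L_+=LW^{-1/(2q)},\qquad M_+=L_+L_+^T. \tag{6.3}$$

By (3.1), $W$ is a combination of $N+m$ matrices of rank one. So one step takes $O(Nn^2)$ operations, one eigenvalue decomposition of order $n$, and the solution of (6.1), (6.2). Related iterations for ordinary Lewis weights are studied in [4], [7], [13].

We start from

$$M_0=\Big(n\sum_iA_i^0\Big)^{-1},$$

where $A_i^0$ are the matrices (3.3) at $t_k^0=e^{y_k}+\delta_j/(2N)$. Let $M_*$ be the optimal matrix in (3.4), and let $\Omega(W)=\operatorname{tr}W-n-\ln\det W\ge0$.

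**Theorem 3** *Under Assumption A, for every $M\succ0$,*

$$3\,\Omega\big((M_*^{-1/2}MM_*^{-1/2})^{1/3}\big)\le\Phi(M)-\psi(x)\le3\,\Omega(W). \tag{6.4}$$

*If the steps (6.3) are performed exactly, then*

$$\Phi(M_l)-\psi(x)\le3nq\Big(1-\frac1{3q}\Big)^l,\qquad l\ge0.$$

**Proof:**
Choose coordinates with $L=I$, and put $\hat A_i=A_i/\tau_i$. These matrices have unit trace, $W=\sum_iw_i\hat A_i$, and $\Phi(I)=\frac1q\operatorname{tr}W$. By Jensen's inequality, $\langle W^{-1/q},\hat A_i\rangle^q\le\langle W^{-1},\hat A_i\rangle$. Keeping $t$ fixed, we get

$$\Phi(M_+)\le\tfrac1q(\ln\det W+n)=\Phi(M)-\tfrac1q\Omega(W). \tag{6.5}$$

Now take any feasible pair $(\tilde t,\tilde M)$. The matrices (3.3) at $\tilde t$ equal $\phi_i^{-2}A_i$, where

$$\phi_k=\Big(\frac{\tilde d_k(1+\tilde d_k)}{d_k(1+d_k)}\Big)^{1/2},\qquad \bar\phi_j=\Big(\frac{\tilde s_j}{s_j}\Big)^{1/4}.$$

These functions are concave in $\tilde t$ and equal one at $t$. Optimality of $t$ means that the gradient of $\sum_iw_i\phi_i$ vanishes there. Hence $\sum_iw_i\phi_i\le\operatorname{tr}W$.

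Put $V=\tilde M^{1/3}$. By the inequality of arithmetic and geometric means and Jensen's inequality,

$$\langle\tilde M,\hat A_i\rangle\phi_i^{-2}+2\phi_i\ge3\langle\tilde M,\hat A_i\rangle^{1/3}\ge3\langle V,\hat A_i\rangle.$$

Since $\frac1q(z^q-1)\ge z-1$ for $z>0$, we obtain

$$\begin{aligned}\Psi(x,\tilde t,\tilde M)-\Phi(I)&\ge-\ln\det\tilde M+\sum_iw_i\big(\langle\tilde M,\hat A_i\rangle\phi_i^{-2}-1\big)\\ &\ge3\big(\langle V,W\rangle-\operatorname{tr}W-\ln\det V\big).\end{aligned}$$

The last expression is minimal at $V=W^{-1}$, where it equals $-3\Omega(W)$. This proves the right inequality in (6.4). Taking $M_*$ as the base point, where $W=I$, gives the left one. By (6.4) and (6.5), each step multiplies the residual by at most $1-\frac1{3q}$.

It remains to bound the initial residual. Every $t\in T(x)$ has $s_j\le2s_j^0$. It also has $d_k=\ln(1+\Delta_ke^{-y_k})\le2Nd_k^0$, by concavity of the logarithm. Hence $A_i^0\preceq4N^2A_i$. At the optimum all $\tau_i\le2$, so

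$$\tfrac1n\operatorname{tr}(M_*M_0^{-1})=\sum_i\langle M_*,A_i^0\rangle\le16N^3.$$

Since $\sum_i\langle M_0,A_i^0\rangle=1$, we have $\Phi(M_0)\le-\ln\det M_0+n/q$. Therefore

$$\Phi(M_0)-\psi(x)\le\ln\det(M_*M_0^{-1})\le n\ln(16N^3)\le3nq.\qquad\Box$$

Thus accuracy $\varepsilon$ is reached in $\lceil3q\ln(3nq/\varepsilon)\rceil$ steps. This number depends neither on the coefficients nor on the distance from $x$ to the boundary. The right inequality in (6.4) provides a stopping criterion.

The minimizer also determines the derivatives of $\psi$. The gradient is

$$\psi'(x)=\sum_kw_k\beta_ka_k+\sum_j\bar w_j\nabla_x\ln\langle M,G_j(x)\rangle\Big|_{M=M_*}.$$

Since $\Psi\ge\psi$ along (4.1), with equality at $\alpha=0$, the value $\langle\psi''(x)h,h\rangle$ is the minimum of the quadratic form $D_2$ over $(\eta,S)$. So the Hessian is found by linear algebra in $N+O(n^2)$ unknowns. It also has an approximation which costs only $O(Nn^2)$ operations.

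**Lemma 5** *At the minimizer, put $H=\sum_kw_kA_k+\sum_j\lambda_j\delta_jv_jv_j^T$. Then $\frac14H\preceq\psi''(x)\preceq CqH$.*

**Proof:**
The lower bound follows from (4.6) and (4.10). For the upper bound, put $\epsilon_k=1-e^{-d_k}\le\min\{1,d_k\}$, and choose

$$S=0,\qquad \eta_k=e^{-d_k}h_k-\epsilon_k\gamma_j.$$

Then $\zeta_j=-\gamma_j$ and $\xi_k=-\epsilon_k(h_k+\gamma_j)$. By (4.4),

$$\sigma_k\le\frac{2\beta_k\epsilon_k^2}{d_k}(h_k^2+\gamma_j^2)+2\beta_ke^{-2d_k}h_k^2+2\beta_k\epsilon_k^2\gamma_j^2\le10\langle A_kh,h\rangle+4\beta_k\epsilon_k\gamma_j^2.$$

In view of (3.9), this gives $\sum_j\mathcal D_j\le10\langle Hh,h\rangle$. For $S=0$ we have $\rho_k'=\rho_k''=0$ and $Y=X$. Therefore (4.5)–(4.8) and (4.10) give $D_2\le Cq\sum_j\mathcal D_j$. $\Box$

## 7 Geometric Programming in conic form

A posynomial objective $p_0$ is handled by one more variable $z$: we minimize $z$ under the additional constraint $p_0(x)e^{-z}\le1$. So it is enough to minimize a linear function over a set of the form (1.1). The corresponding cone is

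$$\mathcal K=\mathrm{Cl}\,\{(x^{(0)},x):\ x^{(0)}>0,\ x/x^{(0)}\in Q\}.$$

Theorem 1 of [11], a variant of a result in [5], states the following. If $F$ is a $\nu$-self-concordant barrier for $Q$, then an explicit multiple of

$$F(x/x^{(0)})-4\nu\ln x^{(0)}$$

is a logarithmically homogeneous self-concordant barrier for $\mathcal K$, with parameter less than $(3.08\sqrt\nu+3.57)^2$. Conversely, any barrier for $\mathcal K$ restricts at $x^{(0)}=1$ to a barrier for $Q$. Combining these facts with Theorems 1 and 2, we get our final statement.

**Corollary 1** *Under Assumption A, the function (3.4) generates a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $O(n\ln^2(2N))$. If (2.1) also holds, this parameter is optimal up to a factor $O(\ln^2(2N))$.*

For bounded $Q$, consider the standard path-following scheme ([10], Section 4.2), started near the analytic center and run with exact derivatives. With the barrier of Theorem 2, it reaches accuracy $\varepsilon\in(0,1)$, relative to the range of the objective, in

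$$O\big(\sqrt n\,\ln(2N)\,\ln(2N/\varepsilon)\big)$$

Newton steps. With a barrier of parameter $3N$, the corresponding bound is $O(\sqrt N\ln(2N/\varepsilon))$.

We have not optimized the absolute constants, so the gain is an asymptotic one for $N\gg n$. We have also not analyzed rounding errors in the path-following scheme. We do not know whether the factor $\ln^2(2N)$ can be removed at a comparable cost of evaluation.
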